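\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\RR}{\mathbb R}
\newcommand{\MM}{\mathcal M}
\newcommand{\bc}{\mathbf c}
\newcommand{\FG}{\mathrm{FG}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Sharp posterior contraction rates for Fisher-Gaussian mixtures near a manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Mukhopadhyay, Li and Dunson introduced Fisher-Gaussian (FG) mixtures for data lying near a curved set. They proved a Kullback-Leibler support theorem, and asked whether the posterior contracts faster than with spherical Gaussian kernels. This article makes their theorem quantitative and answers the question. For a $\beta$-smooth density on a $k$-dimensional manifold, observed with Gaussian noise of size $\delta$, we find the $L^1$ contraction rate of a heavy-tailed FG prior up to logarithms. For small noise it is the larger of $n^{-\beta/(2\beta+k)}$ and $(n\delta^{k/m})^{-1/2}$. Here $m=\infty$ for spheres, $m=3$ for other plane curves, $m=2$ for other hypersurfaces, and $m=1$ in higher codimension. Dirichlet process mixtures of spherical Gaussians cannot do better than $m=1$. On hypersurfaces, arbitrary covariance matrices cannot do better than $m=2$.

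\medskip\noindent\textbf{Key Words:} Dirichlet process, Kullback-Leibler support, manifold, mixture model, osculating circle, posterior contraction.

\section{Introduction}

Suppose that data in $\RR^d$ arise by adding noise of size $\delta$ to points on a $k$-dimensional manifold. A mixture model must then cover a thin curved tube with its components. A component that bends with the tube can be longer than one that does not, so fewer components are needed and fewer weights have to be learned.

Mukhopadhyay, Li and Dunson (2020), henceforth MLD, built the Fisher-Gaussian (FG) kernel on this idea. Their main theorem gives conditions for a fixed density to be in the Kullback-Leibler (KL) support of a Dirichlet process (DP) mixture of FG kernels. It yields weak consistency, but no rate. Gaussian mixtures have the same property (Wu and Ghosal, 2008); see Nguyen (2026) and Bariletto and Walker (2026) for recent work on their KL approximation and consistency. A support theorem therefore cannot separate the two kernels. MLD left open whether FG kernels give faster contraction than spherical Gaussian kernels near a manifold.

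The closest later work is Berenfeld, Rosa and Rousseau (2024), on location-scale Gaussian mixtures. For densities with smoothness $\beta$ along the manifold and infinite smoothness across it, their Hellinger rate is, up to logarithms,
\begin{equation}\label{brr}
\max\{n^{-\beta/(2\beta+k)},\ (n\delta^{k})^{-1/2}\}.
\end{equation}
They allow more general noise and rougher manifolds than we do, and suggest that FG mixtures might have the same guarantee. On the geometric side, Li, Mukhopadhyay and Dunson (2022) showed that a curve can be followed to accuracy $\delta$ by $O(\delta^{-1/3})$ circular arcs, against $\delta^{-1/2}$ line segments. That result concerns sets. An error of order $\delta$ in the support is an error of order one in the density, so it does not give a contraction rate.

We show that FG mixtures replace $\delta^k$ in (\ref{brr}) by $\delta^{k/m}$, for Gaussian noise and $L^1$ loss. The number $m$ measures the contact between the manifold and spheres. The rate is sharp up to logarithms, and the prior does not depend on $n$, $\delta$, $\beta$ or the manifold. We also prove lower bounds for Gaussian DP mixtures that hold for every base measure and every data set. Table \ref{tab} summarizes the comparison. The sharp rate is obtained with polynomial prior tails. For the original prior of MLD we prove a gain over spherical Gaussians when $d\ge4$.

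\begin{table}[h]\centering\small
\caption{The factor $N$ in the term $\sqrt{N/n}$ of the rate. The FG column is exact up to logarithms. The other two columns are lower bounds.}\label{tab}
\begin{tabular}{|l|ccc|}\hline
Manifold & FG & Any Gaussian & Spherical Gaussian\\\hline
Round $(d-1)$-sphere & $1$ & $\delta^{-(d-1)/2}$ & $\delta^{-(d-1)}$\\
Other closed curve, $d=2$ & $\delta^{-1/3}$ & $\delta^{-1/2}$ & $\delta^{-1}$\\
Other hypersurface, $d\ge3$ & $\delta^{-(d-1)/2}$ & $\delta^{-(d-1)/2}$ & $\delta^{-(d-1)}$\\
Dimension $k\le d-2$ & $\delta^{-k}$ & not studied & $\delta^{-k}$\\\hline
\end{tabular}
\end{table}

Section 2 recalls the kernel, and Section 3 describes the mixture model and priors. Section 4 states the results, Section 5 gives examples, and Section 6 discusses limitations. The Appendix contains the proofs.

\section{The Fisher-Gaussian kernel}

Write $|\cdot|$ for the Euclidean norm, $\phi_\sigma$ for the $N(0,\sigma^2I_d)$ density, and $Z$ for a standard Gaussian vector. Let $Y$ be independent of $Z$, with von Mises-Fisher (vMF) density $C_d(\tau)e^{\tau\mu'u}$ on the unit sphere. We use the natural parameter $\eta=\tau\mu\in\RR^d$. The kernel $\FG_\sigma(\cdot\mid\bc,r,\eta)$ of MLD is the density of $\bc+rY+\sigma Z$. For $r=0$ it is $\phi_\sigma(\cdot-\bc)$.

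\begin{lemma}\label{lm:kernel}
\begin{enumerate}[a.]
\item The $L^1$ distance between $\FG_\sigma(\cdot\mid\bc,r,\eta)$ and $\FG_{\tilde\sigma}(\cdot\mid\tilde\bc,\tilde r,\tilde\eta)$ is at most
\[\frac{|\bc-\tilde\bc|+|r-\tilde r|+2d|\sigma-\tilde\sigma|}{\min(\sigma,\tilde\sigma)}+|\eta-\tilde\eta|.\]
\item For $y\in\RR^d$ and $h\ge\sigma$, the function
\[\Phi_r(x)=\int_{|u|=1}e^{-|\bc+ru-y|^2/(2h^2)}\phi_\sigma(x-\bc-ru)\,du\]
is a positive multiple of $\FG_\sigma\{x\mid\bc,r,r(y-\bc)/h^2\}$. For all $j\ge0$, $\|\partial_r^j\Phi_r\|_1\le C(2/\sigma)^j\sqrt{j!}$, where $C$ depends only on $d$.
\end{enumerate}
\end{lemma}

Part b lets us construct FG mixtures from Gaussian windows, without handling Bessel functions.

\section{Mixtures of Fisher-Gaussian Kernels}

We use the two-layer model of MLD, with a fixed number $M$ of vMF components on each sphere:
\begin{equation}\label{model}
f=\int\sum_{j=1}^M\pi_j\FG_\sigma(\cdot\mid\bc,r,\eta_j)\,dP(\theta),\qquad \theta=(\bc,r,\pi,\eta_1,\dots,\eta_M).
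\end{equation}
Here $P\sim\mathrm{DP}(\alpha G_0)$ with $\alpha>0$ fixed, and $\sigma$ is independent of $P$. Thus $P$ has i.i.d.\ atoms $\theta_l\sim G_0$ and weights $\lambda_l=V_l\prod_{i<l}(1-V_i)$, with independent $V_l\sim\mathrm{Beta}(1,\alpha)$.

\subsection{Prior Specifications}

Under $G_0$ the components of $\theta$ are independent, and $\pi$ is Dirichlet. We consider two choices for the other laws.

\paragraph{The original prior $\Pi_1$.} As in MLD, $\bc$ is Gaussian, $r$ is Gaussian truncated to $(0,\infty)$, and $\sigma^2$ is inverse-gamma. Each $(\mu_j,\tau_j)$ has density proportional to $C_d(\tau)^{a}e^{b\tau\mu_0'\mu}$, with $a>b>0$ and $|\mu_0|=1$. Since $C_d(\tau)\ge C_d(0)e^{-\tau}$, the density of $\eta_j$ is at least $C^{-1}e^{-C|\eta_j|}$.

\paragraph{The heavy-tailed prior $\Pi_2$.} For some $C$, the densities of $\bc$ and $\eta_j$ at $z\in\RR^d$ are at least $(2+|z|)^{-C}$, and those of $r$ and $\sigma$ at $t>0$ are at least $(t+1/t)^{-C}$. Each of these variables has a finite moment of some positive order. Cauchy and half-Cauchy laws qualify.

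\medskip The moment condition also holds for $\Pi_1$.

\section{Asymptotic Properties}

Let $X_{1:n}$ be an i.i.d.\ sample from $f_0$, with law $P_0$ and expectation $E_0$. Write $\mathcal K_\eps(f_0)=\{f:KL(f_0,f)<\eps\}$. We make the following assumptions.
\begin{enumerate}[A.]
\item $\MM\subset\RR^d$ is a compact connected $C^\infty$ embedded submanifold without boundary, of dimension $1\le k\le d-1$. Its volume measure is written $dy$.
\item $f_0(x)=\int_\MM\phi_\delta(x-y)q(y)\,dy$, where $0<\delta\le1$ and $q\in\mathcal Q$. The class $\mathcal Q$ consists of the densities on $\MM$ with $q\ge1/\Lambda$ and $\beta$-H\"older norm at most $\Lambda$. Here $\beta>0$, and the uniform density satisfies both inequalities strictly.
\end{enumerate}
Positive constants $c,C$ may change from line to line. They may depend on $\MM,\beta,\Lambda$ and the prior, but never on $n,\delta,\eps$ or $q$. Define the \emph{contact order}
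\[
m=\begin{cases}
\infty&\text{if $\MM$ is a round $(d-1)$-sphere},\\
3&\text{if $d=2$ and $\MM$ is not a circle},\\
2&\text{if $k=d-1\ge2$ and $\MM$ is not a round sphere},\\
1&\text{if $k\le d-2$},
\end{cases}
\]
with the conventions $\delta^{1/\infty}=1$ and $h^\infty=0$ for $h<1$.

For a hypersurface, fix a smooth unit normal field $\nu$. Given a smooth function $\kappa$ on $\MM$, put
\[p_y(x)=\nu(y)'(x-y)+\tfrac12\kappa(y)|x-y|^2,\qquad y\in\MM .\]
If $\kappa(y)\ne0$, the level sets of $p_y$ are spheres centered at $y-\nu(y)/\kappa(y)$. Consider the bound
\begin{equation}\label{contact}
|p_y(s)|\le C|s-y|^{m'},\qquad s,y\in\MM .
\end{equation}
It holds with $m'=2$ when $\kappa\equiv1$. It holds with $m'=3$ when $d=2$ and $\kappa$ is the signed curvature. If $\MM$ is a sphere and $\kappa$ is its signed curvature, then $p_y$ vanishes on $\MM$, which we express as $m'=\infty$.

Two lemmas explain the role of $m$. The first shows that kernels of length nearly $\delta^{1/m}$ can reproduce $f_0$ accurately.

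\begin{lemma}\label{lm:approx}
Assume A, B, $k=d-1$ and (\ref{contact}). There are constants $b,\zeta_0>0$ with the following property. Let $0<\zeta\le\min(\delta,\zeta_0)$ and $L=\log(1/\zeta)$, and let $h$ satisfy
\begin{equation}\label{scales}
\max\{\delta/h,\ h^{m'}/\delta,\ h^{\min(\beta,1)}\}\le L^{-b}.
\end{equation}
Then there are a density $f_1$, and a mixture $f^*$ of at most $L^bh^{-k}$ FG kernels with $\sigma=\delta/\sqrt2$, such that
\[\|f_1/f_0-1\|_\infty\le\min(1/2,L^bh^\beta),\qquad\|f^*-f_1\|_1\le\zeta^2 .\]
The kernels satisfy $|\bc|+r+|\eta|\le\zeta^{-b}$. If $\kappa\equiv1$, they satisfy $|\bc|+r\le b$ and $|\eta|\le bh^{-2}$.
\end{lemma}

The second shows that longer kernels cannot stay in the tube. It covers three families, each with its own exponent $m_*$:
\begin{enumerate}[(i)]
\item all FG kernels, with $m_*=m$;
\item all spherical Gaussian densities, with $m_*=1$;
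\item all nonsingular Gaussian densities, when $k=d-1$, with $m_*=2$.
\end{enumerate}

\begin{lemma}\label{lm:tube}
Assume A, and fix a family with $m_*<\infty$. There is a nonempty relatively open set $\MM_0\subset\MM$ such that, for all small $\delta$, the tube $U=\{x:\dist(x,\MM_0)<\delta\}$ satisfies
\[\int_UK\le C\delta^{1/m_*}/s(K)\]
for every kernel $K$ in the family. Here $s(K)^2$ is the trace of the covariance matrix of $K$.
\end{lemma}

We can now state a quantitative form of the support theorem of MLD.

\begin{theorem}\label{thm:mass}
Assume A and B. The following hold for all $\eps>0$ below a constant.
\begin{enumerate}[a.]
\item With $h(\eps)=\max\{\delta,\min(\delta^{1/m},\eps^{1/\beta})\}$,
\[-\log\Pi_2\{\mathcal K_{\eps^2}(f_0)\}\le h(\eps)^{-k}\log^C\{1/(\eps\delta)\}.\]
\item If $k=d-1$, then
\[-\log\Pi_1\{\mathcal K_{\eps^2}(f_0)\}\le\{\delta^{-2}+\delta^{-(d+1)/2}+\eps^{-(d+1)/\beta}\}\log^C\{1/(\eps\delta)\}.\]
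\end{enumerate}
\end{theorem}

The main result identifies the contraction rate.

\begin{theorem}\label{thm:rate}
Assume A and B, with $\delta=\delta_n\in[n^{-D},1]$ for some fixed $D>0$. Put
\[h_n=\max\big\{\delta,\min(\delta^{1/m},n^{-1/(2\beta+k)})\big\},\qquad\eps_n=(nh_n^k)^{-1/2}.\]
\begin{enumerate}[a.]
\item $\sup_{q\in\mathcal Q}E_0\Pi_2(\|f-f_0\|_1>\eps_n\log^Cn\mid X_{1:n})\to0$.
\item If $\delta_n\to0$, then for every prior $\Pi$ of the form (\ref{model}), whatever $G_0$ and the law of $\sigma$,
\[\liminf_{n\to\infty}\sup_{q\in\mathcal Q}E_0\Pi\{\|f-f_0\|_1>c\min(1,\eps_n)\mid X_{1:n}\}\ge1/4.\]
\item If $k=d-1$, part a holds for $\Pi_1$ with $\eps_n$ replaced by
\[(n\delta^2)^{-1/2}+(n\delta^{(d+1)/2})^{-1/2}+n^{-\beta/(2\beta+d+1)}.\]
\end{enumerate}
\end{theorem}

The comparison between kernels rests on a lower bound that involves no averaging over the data.

\begin{theorem}\label{thm:lower}
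Assume A and B. Let $f=\int K_\theta\,dP(\theta)$ with $P\sim\mathrm{DP}(\alpha G_0)$, where each $K_\theta$ is a convex combination of at most $M$ members of one of the families (i)--(iii). The base measure is arbitrary. Both $G_0$ and $K_\theta$ may depend on a hyperparameter with an arbitrary prior. Put $N=\min(n,\delta^{-k/m_*})$. For every data set for which the posterior is defined,
\[\Pi\big(\|f-f_0\|_1\le c\sqrt{N/n}\ \big|\ X_{1:n}\big)\le C/N .\]
The constants depend only on $\MM,\Lambda,M$ and $\alpha$.
\end{theorem}

In particular, such a posterior is $L^1$ inconsistent when $\delta_n\le n^{-m_*/k}$.

Finally we return to the hypotheses of MLD. Two of the four assumptions of their Theorem 1 (arXiv version) amount to the following.
\begin{enumerate}
\item[C.] For some $s,r_0\ge0$ and all $x,y$, $|f_0(x+y)-f_0(x)|\le Cf_0(x)e^{s|y|^2}|y|^{r_0}$. Also $E_0|X|^\gamma<\infty$ for some $\gamma>2$.
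\end{enumerate}
This forces $f_0(x)\ge ce^{-C|x|}$, so it excludes the noisy manifold densities of assumption B. The tools behind Theorems \ref{thm:mass} and \ref{thm:rate} also strengthen the conclusion of MLD for their own class of densities. In the next statement the constants depend on $f_0$.

\begin{proposition}\label{prop}
Assume only C. Let $\Pi$ be $\Pi_1$ or $\Pi_2$, or either of them with the $\eta_j$ held fixed. Then $\Pi\{\mathcal K_\eps(f_0)\}>0$ for all $\eps>0$. If $r_0>0$, then $\Pi\{\mathcal K_\eps(f_0)\}\ge\exp(-\eps^{-C})$ for small $\eps$, and the posterior contracts in $L^1$ at rate $n^{-c}$.
\end{proposition}

\begin{remark}
The proof of Theorem \ref{thm:rate}b shows that, when $\delta_n\to0$ and $\delta_n\ge n^{-m/(2\beta+k)}$, no estimator improves on $\eps_n$, even if $\MM$ and $\delta$ are known. In this range $\Pi_2$ is adaptive and minimax up to logarithms. By comparison, (\ref{brr}) loses the rate $n^{-\beta/(2\beta+k)}$ once $\delta_n\ll n^{-1/(2\beta+k)}$.
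\end{remark}

\begin{remark}\label{rem:union}
Let $f_0$ be a fixed convex combination of finitely many densities as in B, on hypersurfaces that may intersect, with a common $\delta$. The upper bounds remain valid with $m$ the smallest contact order, because the approximants of the pieces can be averaged. Theorem \ref{thm:lower} also remains valid. Its proof uses $f_0$ only through $P_0(U)\ge c$ and $f_0\le C\delta^{k-d}$.
\end{remark}

\section{Examples}

Logarithmic factors are omitted in this section.

\paragraph{Plane curves} Take a closed curve other than a circle, and $\beta=1$. Inflection points are allowed. For $\delta=1/n$, $\Pi_2$ attains the minimax rate $n^{-1/3}$. No Gaussian DP mixture contracts faster than $n^{-1/4}$, and spherical ones are inconsistent. For $\delta=n^{-2}$, all Gaussian DP mixtures are inconsistent, while $\Pi_2$ contracts at rate $n^{-1/6}$.

\paragraph{Olympic Rings} By Remark \ref{rem:union}, $\Pi_2$ attains $n^{-\beta/(2\beta+1)}$ on a finite union of circles, at every polynomially small noise level.

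\paragraph{Torus} Here $k=m=2$. For $\beta=1$ and $\delta=n^{-1/2}$, $\Pi_2$ attains the minimax rate $n^{-1/4}$, and spherical Gaussian mixtures are inconsistent.

\paragraph{The original prior} Take any hypersurface with $d\ge4$, and $\delta=n^{-1/(d-1)}$. Theorem \ref{thm:rate}c gives a polynomial rate for $\Pi_1$, while spherical Gaussian mixtures are inconsistent.

\section{Discussion}

The advantage anticipated by MLD is real on hypersurfaces. Its exponent is determined by the order of contact with spheres, rather than by the size of the curvature. In codimension two or more, FG mixtures obey the same lower bound as spherical Gaussian mixtures. This suggests studying kernels built on lower-dimensional spheres.

Several questions remain. We have not optimized the logarithmic factors, nor treated manifolds with boundary or non-Gaussian noise. The bound for $\Pi_1$ is not claimed to be sharp, and it shows no gain for $d\le3$. The loss comes from the exponentially small mass that $\Pi_1$ gives to small $\sigma$ and large $\tau$. The prior $\Pi_2$ avoids this loss, but gives up the direct conjugate updates of MLD.

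\section{Appendix}

We use three standard facts.
\begin{itemize}
\item \emph{Moment matching} (Richter, 1957). Given a finite positive measure and $J$ integrable functions, some positive measure with at most $J+1$ atoms has the same mass and the same $J$ integrals. Its use to discretize mixtures follows Ghosal and van der Vaart (2001).
\item \emph{Sublevel sets} (Carbery, Christ and Wright, 1999). If $u$ is smooth on an interval and $|u^{(j)}|\ge c$ there, with $j\ge1$, then $\{|u|\le t\}$ has length at most $C_j(t/c)^{1/j}$.
\item Every sphere $S$ in $\RR^d$ and every ball $B(z,t)$ satisfy
\begin{equation}\label{area}
\mathrm{area}\{S\cap B(z,t)\}\le Ct^{d-1}.
\end{equation}
\end{itemize}

\subsection*{Proof of Lemma \ref{lm:kernel}}

The $j$th Hermite polynomial has second moment $j!$ under $N(0,1)$. Hence, for any unit vector $u$,
\begin{equation}\label{hermite}
\|\partial_u^j\phi_\sigma\|_1\le\sigma^{-j}\sqrt{j!}.
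\end{equation}
Also $\|\partial_\sigma\phi_\sigma\|_1\le2d/\sigma$. The derivative of the vMF density with respect to $\eta$ in direction $u$ has $L^1$ norm $E|u'(Y-EY)|\le1$. These bounds give part a.

Expanding $|\bc+ru-y|^2$ gives the first claim of part b. The $j$th derivative of $e^{-t^2/2}=Ee^{itZ_1}$ is bounded by $E|Z_1|^j\le\sqrt{j!}$. So the $j$th $r$-derivative of the exponential factor is bounded by $h^{-j}\sqrt{j!}$. Leibniz' rule and (\ref{hermite}) give the second claim. \qed

\subsection*{Proof of Lemma \ref{lm:approx}}

Put $\sigma=\delta/\sqrt2$ and $j_0=\lceil\beta\rceil$. Let $\varphi$ be the univariate standard normal density. A quantity is \emph{negligible} if it is $O(\zeta^D)$ for every fixed $D$. In particular $\zeta^{-C}e^{-cL^2}$ is negligible, and we note that $\sigma,h\ge\zeta/2$. In this proof the constants $C$ do not depend on $b$. We choose $b$ large and then $\zeta_0$ small.

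Half of the noise variance is assigned to the kernel. The other half gives room to move the spheres in the normal direction, which corrects their deviation from $\MM$. The iterative correction of a mixing density is an idea of Rousseau (2010) and Kruijer, Rousseau and van der Vaart (2010), adapted to manifolds by Berenfeld et al.\ (2024).

\paragraph{Step 1} \emph{A continuous mixture.} Use a partition of unity and convolution with a higher-order kernel in each chart to obtain a smooth $q_h$ with
\[\|q_h-q\|_\infty\le Ch^\beta,\qquad\|q_h\|_{C^j}\le C\max(1,h^{\beta-j})\quad(j\le j_0).\]
Let $g=\int_\MM\phi_\sigma(\cdot-y)q_h(y)\,dy$. Since $q\ge1/\Lambda$,
\begin{equation}\label{ratio}
|(g*\phi_\sigma)/f_0-1|\le Ch^\beta .
\end{equation}
We approximate $g$ by $g_W=\int_\MM F_y\,dy$, where
\[
F_y(x)=\frac{e^{-|x-y|^2/(2h^2)}}{(2\pi h^2)^{k/2}\sigma}\,
\varphi\Big(\frac{p_y(x)}\sigma\Big)W\Big(y,\frac{p_y(x)}\sigma\Big)\mathbf 1\{|p_y(x)|\le2L\sigma\}
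\]
and the weight $W$ is to be chosen.

For $x=s+\sigma v\nu(s)$ with $s\in\MM$, we have $p_y(x)/\sigma=v+\Delta$, where
\[\Delta=p_y(s)/\sigma+v\{\nu(s)'\nabla p_y(s)-1\}+\kappa(y)\sigma v^2/2 .\]
Moreover $e^{-|x-y|^2/(2h^2)}\varphi(v+\Delta)=e^{-|s-y|^2/(2h^2)}\varphi(v)e^{a}$, where
\[a=-\sigma v\,\nu(s)'(s-y)/h^2-\sigma^2v^2/(2h^2)-v\Delta-\Delta^2/2 .\]
Fix a smooth $\chi:\RR\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. For $t\in\{\sigma,h\}$ define
\begin{align*}
k_t(s,y)&=(2\pi t^2)^{-k/2}e^{-|s-y|^2/(2t^2)}\chi\{|s-y|^2/(tL)^2\},\\
H_tW(s,v)&=\int k_t(s,y)W(y,v)\,dy,\\
TW(s,v)&=\int k_h(s,y)e^{a}W(y,v+\Delta)\,dy,\\
G(s,v)&=\int k_\sigma(s,y)e^{-v\nu(s)'(s-y)/\sigma}q_h(y)\,dy .
\end{align*}
Without the cutoffs, $g_W(x)$ would equal $\sigma^{-1}\varphi(v)TW(s,v)$, and $g(x)$ would equal $\sigma^{-1}\varphi(v)G(s,v)$. We therefore seek a positive $W$ with $TW$ close to $G$.

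\paragraph{Step 2} \emph{Operator bounds.} For $1\le\rho\le j_0+2$ let $\Omega_\rho=\{v\in\mathbb C:\dist(v,[-2L,2L])<\rho\}$. Consider smooth functions on $\MM\times\Omega_\rho$ that are holomorphic in $v$ and real for real $v$. Put
\[\|W\|_{j,\rho}=\sup_{v\in\Omega_\rho}\|W(\cdot,v)\|_{C^j(\MM)} .\]
Let $A=H_h-T$ and $J=\lceil L^2\rceil$. We claim that, for $j\le j_0$,
\begin{gather}
\|H_tW\|_{j,\rho}\le L^C\|W\|_{j,\rho},\qquad\|(I-H_t)W\|_{j,\rho}\le L^Ct\|W\|_{j+1,\rho},\label{op1}\\
\|AW\|_{j,\rho-1/J}\le L^{C-b}\|W\|_{j,\rho}\qquad(\rho\ge2).\label{op2}
\end{gather}

Work in a fixed finite atlas. In a chart $\Psi$, substitute $s=\Psi(\xi)$ and $y=\Psi(\xi+tz)$, so that the integrals run over $|z|\le CL$. In this step, $O(\cdot)$ bounds a function together with its $\xi$-derivatives up to order $j_0$, at fixed $z$ and $v$. Suppose that $u$ is a fixed smooth function on $\MM^2$ with $|u(s,y)|\le C|s-y|^i$, where $i$ is an integer. Taylor's formula in $tz$ gives $u=O\{(tL)^i\}$, because the coefficients of order below $i$ vanish identically in $\xi$.

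In particular $|s-y|^2/t^2=|D\Psi(\xi)z|^2+O(tL^3)$. Write $\vartheta=\det(D\Psi'D\Psi)^{1/2}$ for the volume density. Then
\[k_t(s,y)\,dy=\Big[(2\pi)^{-k/2}e^{-|D\Psi(\xi)z|^2/2}\chi\{|D\Psi(\xi)z|^2/L^2\}\vartheta(\xi)+O(tL^C)\Big]dz .\]
The bracket is $O(L^C)$, which gives the first bound in (\ref{op1}). Its leading term integrates to a number that does not depend on $\xi$ and differs negligibly from one. Hence $H_t1-1=O(tL^C)$. The difference $W(y,v)-W(s,v)$ has $C^j$ norm in $\xi$ at most $CtL\|W\|_{j+1,\rho}$. This gives the second bound.

Now take $t=h$. We have (\ref{contact}), as well as
\[|\nu(s)'\nabla p_y(s)-1|\le C|s-y|,\qquad|\nu(s)'(s-y)|\le C|s-y|^2,\qquad|v|\le3L .\]
So $\Delta$ and $a$ are $O\{L^C(h^{m'}/\sigma+h+\sigma/h)\}$. By (\ref{scales}), $\Delta$ and $e^a-1$ are $O(L^{C-b})$. In particular $|\Delta|<1/(2J)$. Write
\[e^aW(y,v+\Delta)-W(y,v)=(e^a-1)W(y,v)+e^a\Delta\int_0^1\partial_vW(y,v+w\Delta)\,dw .\]
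Differentiating at most $j$ times in $\xi$ produces derivatives of $W$ of order at most $j$ in $y$ and at most $j+1$ in $v$. For $v\in\Omega_{\rho-1/J}$, Cauchy's estimate bounds these by $CJ^{j+1}\|W\|_{j,\rho}$. Every term also contains a factor bounded by $L^{C-b}$. This proves (\ref{op2}).

The same substitution with $t=\sigma$ shows that the exponential in $G$ is $1+O(\sigma L^C)$. With (\ref{op1}), this gives
\begin{equation}\label{G}
\|G\|_{j,j_0+2}\le L^C\max(1,h^{\beta-j}),\qquad\|G-q\|_{0,j_0+2}\le L^Ch^{\min(\beta,1)} .
\end{equation}

\paragraph{Step 3} \emph{A positive approximate solution.} Let $S=\sum_{i<J}A^i$ and $R=I-TS$. Since $T=(I-A)-(I-H_h)$,
\[R=A^J+(I-H_h)S .\]
For large $b$ the factor in (\ref{op2}) is at most $1/2$. Also $2^{-J}\le h$. Thus, for $\rho\ge3$,
\begin{gather*}
\|SW\|_{j,\rho-1}\le2\|W\|_{j,\rho},\qquad\|SW-W\|_{j,\rho-1}\le L^{C-b}\|W\|_{j,\rho},\\
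\|RW\|_{j,\rho-1}\le L^Ch\|W\|_{j+1,\rho}.
\end{gather*}
By (\ref{G}), $\|R^iG\|_{0,j_0+2-i}\le L^Ch^{\min(i,\beta)}$ for $i\le j_0$. Choose $W=S\sum_{i=0}^{j_0-1}R^iG$. Then
\begin{equation}\label{W}
TW=G-R^{j_0}G,\qquad\|R^{j_0}G\|_{0,2}\le L^Ch^\beta,\qquad\|W-q\|_{0,2}\le L^{C-b}.
\end{equation}
So $W$ is bounded on $\MM\times\Omega_2$, and both $W$ and $G$ are at least $1/(2\Lambda)$ for $v\in[-2L,2L]$.

We next account for the cutoffs. Let $\mathcal T=\{x:\dist(x,\MM)\le\sigma L\}$. If $|x-y|\le3hL$ with $y\in\MM$, write $x=s+u\nu(s)$ with $|u|=\dist(x,\MM)$. Expanding $p_y$ at $s$ gives
\begin{equation}\label{normal}
|p_y(x)-u|\le C(hL)^{m'}+ChL|u|\le\sigma+|u|/4 .
\end{equation}
Hence $|p_y(x)|\le2\sigma L$ for such $x$ in $\mathcal T$, and $|p_y(x)|\ge\sigma L/2$ for such $x$ outside $\mathcal T$. It follows that $F_y$ has negligible mass outside $\mathcal T\cap B(y,hL)$.

For $x=s+\sigma v\nu(s)\in\mathcal T$ and any $y\in\MM$, we have $|x-y|^2\ge(1-C\sigma L)|s-y|^2\ge|s-y|^2/2$. So the parts of $g(x)$ and $g_W(x)$ removed by $\chi$ are negligible. Also $g(x)\ge\sigma^{-1}\varphi(v)G(s,v)$. Define $g_1=g-\sigma^{-1}\varphi(v)R^{j_0}G(s,v)$ on $\mathcal T$, and $g_1=g$ elsewhere. Then (\ref{W}) yields
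\begin{equation}\label{g1}
|g_1/g-1|\le L^Ch^\beta,\qquad\|g_W-g_1\|_1\text{ is negligible}.
\end{equation}

\paragraph{Step 4} \emph{Discretization along $\MM$.} Partition $\MM$ into at most $Ch^{-k}$ cells of diameter at most $h$. Fix a cell and a point $y_0$ in it, and put $\mathcal O=\mathcal T\cap B(y_0,2hL)$. For $y$ in the cell, $F_y$ has negligible mass outside $\mathcal O$. Its indicator equals one on $\mathcal O$, by (\ref{normal}).

The function $v\mapsto\varphi(v)W(y,v)$ is holomorphic and bounded by $C$ on $\Omega_2$. This domain contains the Bernstein ellipse of $[-2L,2L]$ with parameter $1+1/(4L)$. So the Chebyshev series truncated at degree $\lceil L^3\rceil$ has error at most $CLe^{-cL^2}$ on the interval. The Taylor polynomial of the same degree approximates $e^{-u/2}$ on $[0,9L^2]$ with negligible error.

Both $p_y(x)$ and $|x-y|^2$ are quadratic in $x$. Therefore, up to a negligible $L^1$ error, $F_y$ is $\mathbf 1_{\mathcal O}$ times a polynomial in $x$ of degree at most $4\lceil L^3\rceil$. This polynomial has at most $L^C$ coefficients, each continuous in $y$. Apply moment matching to the coefficients in each cell. Up to a negligible $L^1$ error, $g_W=\sum_iw_iF_{y_i}$, with at most $L^Ch^{-k}$ terms, $w_i\ge0$ and $\sum_iw_i=\mathrm{vol}(\MM)$.

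\paragraph{Step 5} \emph{Discretization of the radius.} Fix $y=y_i$. If $|\kappa(y)|<\zeta^{d+4}$, replace $\kappa(y)$ by $\zeta^{d+4}$ in $p_y$. The function $\varphi(v)W(y,v)\mathbf 1\{|v|\le2L\}$ is $C$-Lipschitz apart from two negligible jumps. So this changes $F_y$ by $O(h^{-k}\sigma^{-2}\zeta^{d+4})=O(\zeta^3)$ in $L^1$.

Write $\kappa=\kappa(y)$ and $\bc=y-\nu(y)/\kappa$. Then $p_y(x)=\kappa(r^2-\kappa^{-2})/2$ with $r=|x-\bc|$. The indicator confines $r$ to within $4L\sigma$ of $1/|\kappa|$. In polar coordinates about $\bc$,
\[F_y*\phi_\sigma=\int\Phi_r\,w(dr),\]
where $\Phi_r$ is as in Lemma \ref{lm:kernel}b, and $w$ is a positive measure on that interval with mass at most $\zeta^{-C}$. Match the moments of $w$ of degree below $j=\lceil L^3\rceil$. By Taylor's formula and Lemma \ref{lm:kernel}b, the $L^1$ error is at most $\zeta^{-C}(8L)^j/\sqrt{j!}$, which is negligible.

We have found a nonnegative combination of at most $L^Ch^{-k}$ FG kernels within $O(\zeta^3)$ of $g_1*\phi_\sigma$. Normalize these two functions to obtain $f^*$ and $f_1$. The stated approximation bounds follow from (\ref{ratio}) and (\ref{g1}), since $L^Ch^\beta\le L^{C-b}$. The parameter bounds follow from $|\bc-y|=1/|\kappa|$ and $|\eta|=r/(|\kappa|h^2)$. \qed

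\subsection*{Proof of Lemma \ref{lm:tube}}

For any choice of $\MM_0$, covering by balls of radius $2\delta$ gives
\begin{equation}\label{vol}
\mathrm{Leb}\{U\cap B(z,t)\}\le C\delta^{d-k}t^k\qquad(t\ge\delta).
\end{equation}
Summing over annuli of width $\sigma$ gives
\begin{equation}\label{noise}
\sup_z\Pr(z+\sigma Z\in U)\le C\delta/\sigma ,
\end{equation}
which is trivial for $\sigma<\delta$. This proves case (ii).

\medskip\noindent\emph{Case (i).} Put $h=\delta^{1/m}$. We first choose $\MM_0$ so that every sphere $S$ satisfies
\begin{equation}\label{cap}
\mathrm{area}\{S\cap U\cap B(z,t)\}\le Cht^{d-2}\qquad(t\ge\delta).
\end{equation}
Let $\mathcal N$ be a maximal $\delta$-separated subset of $\{y\in\MM_0:\dist(y,S\cap B(z,t))<\delta\}$. Balls of radius $2\delta$ about $\mathcal N$ cover the set in (\ref{cap}). By (\ref{area}), its area is at most $C\delta^{d-1}\#\mathcal N$. If $k\le d-2$, take $\MM_0=\MM$. Then $\#\mathcal N\le C(t/\delta)^{d-2}$, and (\ref{cap}) follows.

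Now let $k=d-1$. If $d\ge3$, choose a non-umbilic point $y_0$. One exists because a compact connected totally umbilic hypersurface is a round sphere. If $d=2$, choose $y_0$ where the curvature has nonzero derivative. Let $\Psi$ parametrize $\MM$ as a graph over its tangent plane at $y_0=\Psi(0)$. Let $\mathcal V$ be the span of $1,x_1,\dots,x_d,|x|^2$, normed by its coefficients.

No nonzero $p\in\mathcal V$ has all derivatives of $p\circ\Psi$ of orders $0,\dots,m$ equal to zero at $0$. Indeed, orders zero and one force $p=a_1\nu(y_0)'(x-y_0)+a_2|x-y_0|^2$. If $a_1=0$, order two forces $a_2=0$. If $a_1\ne0$ and $d\ge3$, order two makes $y_0$ umbilic. If $a_1\ne0$ and $d=2$, order three makes the derivative of the curvature vanish.

By compactness of the unit sphere of $\mathcal V$, there is thus a fixed ball $B_1$ about $0$ with the following property. For every $p\in\mathcal V$ there are $j\le m$ and a unit vector $u$ such that $|\partial_u^j(p\circ\Psi)|\ge c\|p\|$ throughout $B_1$. Let $\MM_0$ be the image of the concentric open ball of half the radius.

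Suppose that $\mathcal N$ is nonempty, and take $p=|x-\bc|^2-r^2$, where $\bc$ and $r$ are the center and radius of $S$. Since $S$ passes near $\MM$, $\|p\|\ge c(1+r)$. So $\dist(y,S)\le2\delta$ implies $|p(y)|\le C\delta\|p\|$. For small $\delta$ this rules out $j=0$. Apply the sublevel bound on each line parallel to $u$. By Fubini's theorem,
\[\mathrm{vol}\{y\in\Psi(B_1)\cap B(z,3t):\dist(y,S)\le2\delta\}\le C\delta^{1/m}t^{d-2}.\]
This set contains the disjoint sets $\MM\cap B(y,\delta/2)$, $y\in\mathcal N$, each of volume at least $c\delta^{d-1}$. This proves (\ref{cap}).

Next put $\ell=r/\sqrt{1+\tau}$ and $z_0=\bc+r\mu$. We have $C_d(\tau)e^\tau\le C(1+\tau)^{(d-1)/2}$ and $1-\mu'u=|u-\mu|^2/2\le2$ for $|u|=1$. So the area density of $\bc+rY$ at $z$ is at most
\[C\ell^{-(d-1)}\exp\{-|z-z_0|^2/(2\ell^2)\}.\]
Sum over annuli of width $\ell$. From (\ref{area}) we get $s(K)\le C(\ell+\sigma)$. From (\ref{cap}) we get $\Pr(\bc+rY\in U)\le Ch/\ell$ for every $\bc$, which is trivial for $\ell<\delta$. Conditioning on $Z$ gives $\int_UK\le Ch/\ell$. Conditioning on $Y$ and using (\ref{noise}) gives $\int_UK\le Ch/\sigma$. Together these prove case (i).

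\medskip\noindent\emph{Case (iii).} Take a point of $\MM$ farthest from the origin. Near it, in suitable coordinates $x=(\xi,x_d)$, $\MM$ is a graph $x_d=\Gamma(\xi)$ over a ball $B_1$, with $|\nabla\Gamma|\le1/2$ and $\nabla^2\Gamma\le-cI$. Let $\MM_0$ be the graph over the concentric open ball of half the radius. On $U$ we have $\xi\in B_1$ and $|x_d-\Gamma(\xi)|\le2\delta$.

Consider $x_d-\Gamma(\xi)$ along a line with unit direction $(u,u_d)$. If $|u|\ge1/2$, its second derivative is at least $c/4$. Otherwise its first derivative is at least $1/2$ in absolute value. By the sublevel bound, every line meets $U$ in length at most $C\delta^{1/2}$. Condition a Gaussian vector on its projection orthogonal to a leading eigenvector of its covariance. The conditional law lies on a line and has density at most $C/s(K)$. This proves case (iii). \qed

\subsection*{Proof of Theorem \ref{thm:mass}}

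We first record how a finite mixture approximation gives prior mass.

\begin{lemma}\label{lm:kl}
Let $\zeta$ be small and $\zeta/2\le\sigma_*\le1$. Suppose that $f_0\le C\sigma_*^{-d}$ and $E_0|X|^\gamma\le C$ with $\gamma>2$. Let $f_1\ge c_1f_0$ be a density, with $c_1>0$ constant. Let $f^*=\sum_{i\le N}w_i\FG_{\sigma_*}(\cdot\mid\bc_i,r_i,\eta_i^*)$ be a density with $N\le\zeta^{-C}$ and $\|f^*-f_1\|_1\le\zeta^2$. Put
\[B_i=\{\theta:|\bc-\bc_i|\le\zeta^3,\ \zeta^3\le r-r_i\le2\zeta^3,\ \max_j|\eta_j-\eta_i^*|\le\zeta^3\}.\]
Then, with prior probability at least $\zeta^{CN}\Pi(0\le\sigma-\sigma_*\le\zeta^3)\prod_iG_0(B_i)$,
\[KL(f_0,f)\le C\{d_H^2(f_0,f_1)+\sigma_*^{-2}\zeta^{1-2/\gamma}\},\]
where $d_H$ is the Hellinger distance.
\end{lemma}

\begin{proof}
Write $w_i=v_i\prod_{l<i}(1-v_l)$ with $v_N=1$. Consider the event that $0\le\sigma-\sigma_*\le\zeta^3$ and that $\theta_i\in B_i$ and $|V_i-v_i|\le\zeta^2/N$ for all $i\le N$. It has at least the stated probability. On it, the two weight sequences differ in $\ell^1$ by at most $2\sum_{i\le N}|V_i-v_i|$. So Lemma \ref{lm:kernel}a gives $\|f-f_1\|_1\le C\zeta^2\le\zeta$.

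The density $f$ is a probability measure convolved with $\phi_\sigma$, where $\sigma_*\le\sigma\le2\sigma_*$. Since $f_1\ge c_1f_0$, $f$ gives mass at least $c$ to a fixed ball. The underlying measure then gives mass at least $c/2$ to a larger fixed ball. Hence $f(x)\ge c\sigma_*^{-d}\exp\{-C(1+|x|^2)/\sigma_*^2\}$, and $\log(f_0/f)\le C(1+|x|^2)/\sigma_*^2$.

The set $E=\{f<c_1f_0/2\}$ has $P_0(E)\le2\zeta/c_1$. Write $KL(f_0,f)=\int\{f_0\log(f_0/f)-f_0+f\}$. Off $E$ the ratio $f_0/f$ is bounded, so the integrand is at most $C(\sqrt{f_0}-\sqrt f)^2$. By H\"older's inequality, the integral over $E$ is at most $C\sigma_*^{-2}\zeta^{1-2/\gamma}$. Finally $d_H^2(f_0,f)\le2d_H^2(f_0,f_1)+2\zeta$.
\end{proof}

\noindent\emph{Part a.} Put $\zeta=(\eps\delta)^5$ and $L=\log(1/\zeta)$. For a hypersurface, choose $\kappa$ so that (\ref{contact}) holds with $m'=m$, and set
\[h=L^{-b/\min(\beta,1)}\min(\delta^{1/m},\eps^{1/\beta}).\]
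If $h\ge\delta L^b$, then (\ref{scales}) holds. Lemma \ref{lm:approx} gives $f_1\ge f_0/2$ with $d_H(f_0,f_1)\le\eps$, and a mixture $f^*$ with $N\le L^bh^{-k}\le L^Ch(\eps)^{-k}$ kernels.

If $h<\delta L^b$, or if $k\le d-2$, then $h(\eps)\le\delta L^C$. In this case take $f_1=f_0$, $\sigma_*=\delta$, $r_i=0$ and $\eta_i^*=0$. Partition $\MM$ into at most $C\delta^{-k}$ cells of diameter at most $\delta$. In each cell, match the moments of $q(y)\,dy$ of degree below $j=\lceil L^2\rceil$. By (\ref{hermite}) and Taylor's formula, the total $L^1$ error is at most $2/\sqrt{j!}\le\zeta^2$. Again $N\le L^C\delta^{-k}\le L^Ch(\eps)^{-k}$.

Apply Lemma \ref{lm:kl} with $\gamma=4$. It gives $KL(f_0,f)\le C\eps^2$. Under $\Pi_2$, each $G_0(B_i)$ and the factor for $\sigma$ are at least $\zeta^C$. So the prior probability is at least $e^{-CNL}$. Replacing $\eps$ by $\eps/C$ proves part a.

\medskip\noindent\emph{Part b.} Repeat the argument with $\kappa\equiv1$ and with $2$ in place of $m$. In both cases $N\le L^Ch^{-k}$, the centers and radii are bounded, and $|\eta_i^*|\le Ch^{-2}$. Under $\Pi_1$ we get $G_0(B_i)\ge\zeta^Ce^{-C/h^2}$, and the factor for $\sigma$ is at least $\zeta^Ce^{-C/\delta^2}$. The prior probability is therefore at least $\exp\{-L^C(\delta^{-2}+h^{-k-2})\}$. Since $k+2=d+1$, this proves part b. \qed

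\subsection*{Proof of Theorem \ref{thm:rate}}

The next lemma follows the testing approach of Ghosal, Ghosh and van der Vaart (2000). It uses a stick-breaking sieve as in Shen, Tokdar and Ghosal (2013), and tests in the style of Yatracos (1985). A separate test handles very small $\sigma$, to which $\Pi_2$ gives polynomial mass.

\begin{lemma}\label{lm:test}
Consider model (\ref{model}), where $|\theta|$ and $\sigma$ have finite prior moments of some positive order. Suppose that $\|f_0-Q*\phi_\delta\|_1\le1/8$ for some probability measure $Q$ and some $\delta\in[n^{-D},1]$. If $ne_n^2\ge1$ and $\Pi\{\mathcal K_{e_n^2}(f_0)\}\ge\exp(-ne_n^2)$, then
\[E_0\Pi(\|f-f_0\|_1>e_n\log^3n\mid X_{1:n})\to0,\]
uniformly over such $f_0$.
\end{lemma}

\begin{proof}
Put $\ell=\log n$, $H=\lceil ne_n^2\ell^2\rceil$ and $t=e_n\ell^2$. We may assume $e_n\ell^3\le2$, so that $H\le n$. Let $\mathcal F$ be the event
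\[\sum_{l>H}\lambda_l\le1/n,\qquad\log(1+\sigma)+\sum_{l\le H}\log(1+|\theta_l|)\le C_1H .\]
The variable $-\log\sum_{l>H}\lambda_l$ is gamma with shape $H$ and rate $\alpha$. So the first inequality fails with probability at most $(\alpha\ell)^H/H!\le e^{-H}$. By Markov's inequality and the moment condition, the second fails with probability at most $e^{-H}$ if $C_1$ is large.

The second inequality confines $(\sigma,\theta_1,\dots,\theta_H)$ to at most $e^{CH}$ unit cubes. To see this, give the cube with integer corner $(z_0,\dots,z_H)$ the weight $\prod_l(1+|z_l|)^{-p}$, with $p$ larger than the dimension of $\theta$. The weights sum to at most $C^{H+1}$, and each relevant cube has weight at least $e^{-CH}$.

Subdivide these cubes, and the ranges of $\lambda_1,\dots,\lambda_H$, with mesh $n^{-D-4}$. Split each piece according to whether $\sigma\ge\delta/n^3$. This partitions $\mathcal F$ into at most $e^{CH\ell}$ pieces. Choose a representative $\tilde f$ of each piece. We attach to the piece a set $A$ such that
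\begin{equation}\label{gap}
\int_Af-P_0(A)\ge2t\quad\text{for all $f$ in the piece with }\|f-f_0\|_1>e_n\ell^3 .
\end{equation}
If $\sigma\ge\delta/n^3$ on the piece, its $L^1$ diameter is at most $C/n$ by Lemma \ref{lm:kernel}a. Then $A=\{\tilde f>f_0\}$ satisfies (\ref{gap}).

Otherwise let $A$ be the $\delta/n^2$-neighborhood of the first $H$ spheres of $\tilde f$. For large $n$, $\int_Af\ge3/4$ throughout the piece. By (\ref{area}), any translate of $\phi_\delta$ has surface integral at most $C/\delta$ over any sphere. Integrating over radii gives $P_0(A)\le1/16+CH/n^2\le1/4$. Since $t\le2/\ell$, (\ref{gap}) holds again.

Reject $f_0$ if the empirical frequency of one of these sets $A$ exceeds $P_0(A)+t$. By Hoeffding's inequality, the type I error is at most $\exp(CH\ell-2nt^2)\to0$. The type II error at any $f$ as in (\ref{gap}) is at most $e^{-2nt^2}\le e^{-H}$.

Let $\bar p$ be the marginal density of the sample under the prior conditioned on $\mathcal K_{e_n^2}(f_0)$. By convexity, $\log(f_0^{\otimes n}/\bar p)$ has mean at most $ne_n^2$. Its negative part has mean at most one. By Markov's inequality, with probability at least $1-1/\ell$,
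\[\int\prod_{i\le n}\frac f{f_0}(X_i)\,d\Pi(f)\ge\exp(-3ne_n^2\ell).\]
The expected posterior probability is therefore at most $o(1)+3\exp(-H+3ne_n^2\ell)\to0$.
\end{proof}

\noindent\emph{Parts a and c.} We may assume that the rate is below the constant in Theorem \ref{thm:mass}, since otherwise the claim is trivial. We have $h(\eps_n)\ge h_n$. This is clear if $h_n=\delta$. Otherwise $h_n\le\delta^{1/m}$ and $h_n\le n^{-1/(2\beta+k)}$, and the latter gives $\eps_n\ge h_n^\beta$. Hence $h(\eps_n)^{-k}\le n\eps_n^2$. Part a follows from Theorem \ref{thm:mass}a and Lemma \ref{lm:test}, with $e_n=\eps_n\log^Cn$. Part c follows in the same way from Theorem \ref{thm:mass}b.

\medskip\noindent\emph{Part b.} Choose $C_0\ge1$ with $\Pr(|Z|\ge C_0)\le1/4$, and put $t=\max(C_0\delta,n^{-1/(2\beta+k)})$. Then $t\to0$, and $h_n$ is of the order of $\min(\delta^{1/m},t)$. When $\delta^{1/m}\le t$, the claim follows from Theorem \ref{thm:lower}, which is proved independently below. It remains to prove a minimax lower bound of order $(nt^k)^{-1/2}$.

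Choose $J\ge ct^{-k}$ pairs of points of $\MM$, with all $2J$ points more than $4t$ apart. Around them take smooth bumps $\psi_j^\pm\ge0$, supported within distance $t$, with integral $t^k$, supremum at most $C$ and H\"older norm at most $Ct^{-\beta}$. For a small constant $c_2$, put $a=c_2(nt^k)^{-1/2}\le c_2t^\beta$. The densities
\[q_w=1/\mathrm{vol}(\MM)+a\sum_jw_j(\psi_j^+-\psi_j^-),\qquad w\in\{0,1\}^J,\]
belong to $\mathcal Q$. Let $f_w$ be the corresponding noisy densities. Integrate $f_w-f_{w'}$ against the function that equals the sign of each differing bump on the ball of radius $2t$ around its center, and is zero elsewhere. The choice of $C_0$ gives
\[\|f_w-f_{w'}\|_1\ge at^k\#\{j:w_j\ne w_j'\}.\]
Also $nKL(f_w,f_{w'})\le nKL(q_w,q_{w'})\le Cna^2\le Cc_2^2J$.

The Varshamov-Gilbert bound provides at least $2^{J/8}$ vectors $w$ that differ pairwise in at least $J/8$ places. Their densities are $ca$-separated in $L^1$. For small $c_2$ and large $n$, Fano's inequality shows that every rule for identifying $w$ errs with probability at least $1/2$ for some $w$ (Tsybakov, 2009, Chapter 2). Apply this to the rule that selects $w$ when the ball of radius $ca/3$ about $f_w$ has posterior mass above $1/2$. For some $w$, the expected posterior mass outside that ball is at least $1/4$. \qed

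\subsection*{Proof of Theorem \ref{thm:lower}}

We may assume that $N$ is large. Then $m_*<\infty$ and $\delta$ is small. Put $h=\delta^{1/m_*}$, and take $U$ from Lemma \ref{lm:tube}. Assumption B gives $f_0\le C\delta^{k-d}$, and $P_0(U)\ge4\omega$ for a constant $\omega>0$.

\paragraph{Step 1} \emph{Kernels that contribute to the tube are tall.} Consider a member of the family. Either it gives mass at most $\omega$ to $U$, or Lemma \ref{lm:tube} gives $s(K)\le Ch$. In the second case, Chebyshev's inequality gives a ball of radius $Ch$ with mass at least $1-\omega$. So for each $\theta$ there is a union $B$ of at most $M$ such balls with $\int_{U\setminus B}K_\theta\le\omega$. Put $t_*=c\delta^{k-d}h^{-k}$. By (\ref{vol}), for small $c$,
\begin{equation}\label{tall}
\int_UK_\theta\mathbf 1\{K_\theta\le t_*\}\le\omega+Ct_*\delta^{d-k}h^k\le2\omega .
\end{equation}
Take any $\theta_1,\dots,\theta_n$, and put
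\[K_i=K_{\theta_i},\qquad\bar f=\frac1n\sum_iK_i,\qquad\bar f_+=\frac1n\sum_iK_i\mathbf 1\{K_i>t_*\}.\]
Suppose that $\|\bar f-f_0\|_1\le\omega$. Then (\ref{tall}) gives $\int_U\min(\bar f_+,f_0)\ge4\omega-\omega-2\omega=\omega$. Since $\sum_iK_i^2\ge nt_*\bar f_+$,
\begin{equation}\label{square}
\int\Big(\sum_iK_i^2\Big)^{1/2}\ge\sqrt{nt_*}\int_U\frac{\min(\bar f_+,f_0)}{\|f_0\|_\infty^{1/2}}\ge c\sqrt{nh^{-k}}\ge c\sqrt{nN}.
\end{equation}

\paragraph{Step 2} \emph{The posterior weights fluctuate.} Condition on the data, the hyperparameter, and the latent parameters $\theta_1,\dots,\theta_n$ of the observations. Then $P$ is a DP whose parameter is $\alpha G_0$ plus a unit mass at each $\theta_i$ (Antoniak, 1974). Hence $f$ has the conditional law of
\[(1-V)\frac{\sum_i\xi_iK_i}{\sum_i\xi_i}+V\tilde f,\]
where the $\xi_i$ are i.i.d.\ standard exponential, $V\sim\mathrm{Beta}(\alpha,n)$, and $\tilde f$ is a random density. With $F=\|\sum_i\xi_i(K_i-f_0)\|_1$, this gives
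\begin{equation}\label{bb}
\|f-f_0\|_1\ge F\Big/\sum_i\xi_i-2V .
\end{equation}

We bound $EF$ from below by a moment argument familiar from the $L^1$ theory of kernel estimators (Devroye and Gy\"orfi, 1985). For $a\in\RR^n$, the variable $R=\sum_ia_i(\xi_i-1)$ has $ER^2=|a|^2$ and $ER^4\le9|a|^4$. H\"older's inequality gives $E|R|\ge|a|/3$. Therefore $E|\sum_ia_i\xi_i|\ge E|R|/2\ge|a|/6$. Apply this with $a_i=K_i(x)-f_0(x)$ and integrate over $x$:
\[EF\ge\frac16\Big\{\int\Big(\sum_iK_i^2\Big)^{1/2}-\sqrt n\Big\}.\]
If $\|\bar f-f_0\|_1\le\omega$, then (\ref{square}) gives $EF\ge c_3\sqrt{nN}$ for a constant $c_3>0$, because $N$ is large. Otherwise Jensen's inequality gives $EF\ge n\omega$, and the same bound holds with $c_3\le\omega$.

The function $F$ is $2$-Lipschitz in each $\xi_i$. By the Efron-Stein inequality, $\mathrm{Var}(F)\le4n$. Chebyshev's and Markov's inequalities now show that, outside an event of probability at most $C/N$,
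\[F\ge\frac{c_3}2\sqrt{nN},\qquad\sum_i\xi_i\le2n,\qquad V\le\frac{c_3}{16}\sqrt{N/n}.\]
Then (\ref{bb}) gives $\|f-f_0\|_1\ge(c_3/8)\sqrt{N/n}$. The bound is uniform in the conditioning variables, so integrating them out proves the theorem. \qed

\subsection*{Proof of Proposition \ref{prop}}

Assumption C gives $f_0(x)\le Cf_0(x+y)$ for $|y|\le1$. Hence $f_0$ is bounded, and $f_1=f_0*\phi_{\sigma_*}\ge cf_0$ for all $\sigma_*\le1$. Given a small $\eps$, choose $\sigma_*\le1$ so that $d_H^2(f_0,f_1)\le\|f_1-f_0\|_1\le\eps$. If $r_0>0$, assumption C allows $\sigma_*=c\eps^{1/r_0}$.

Put $\zeta=(\eps\sigma_*^2)^{\gamma/(\gamma-2)}$. Move the mass of $P_0$ outside $B(0,C/\zeta)$ to the origin, and round to a grid of mesh $\zeta^4$. Convolution with $\phi_{\sigma_*}$ gives a mixture $f^*$ of at most $\zeta^{-C}$ kernels, with $r_i=0$, $\eta_i^*=0$ and $\|f^*-f_1\|_1\le\zeta^2$. By Lemma \ref{lm:kl}, $KL(f_0,f)\le C\eps$ with prior probability at least $\exp(-\zeta^{-C})$, under either prior. A kernel with $r=0$ does not depend on $\eta$. So the constraint on the $\eta_j$ in $B_i$ can be dropped, which covers the models with fixed $\eta_j$.

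If $r_0>0$, then $\zeta\ge\eps^C$, which gives the prior mass bound. Lemma \ref{lm:test} applies with $Q=P_0$, a small fixed $\delta$, and $e_n=n^{-c}$ for small $c$. This gives the rate. \qed

\section*{References}
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Antoniak, C. E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. \emph{Ann. Statist.} 2, 1152--1174.

Bariletto, N. and Walker, S. G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback-Leibler support. arXiv:2612.37389.

Berenfeld, C., Rosa, P. and Rousseau, J. (2024). Estimating a density near an unknown manifold: a Bayesian nonparametric approach. \emph{Ann. Statist.} 52, 2081--2111. arXiv:2205.15717.

Carbery, A., Christ, M. and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. \emph{J. Amer. Math. Soc.} 12, 981--1015.

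Devroye, L. and Gy\"orfi, L. (1985). \emph{Nonparametric Density Estimation: The $L_1$ View}. Wiley.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 500--531.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} 29, 1233--1263.

Kruijer, W., Rousseau, J. and van der Vaart, A. W. (2010). Adaptive Bayesian density estimation with location-scale mixtures. \emph{Electron. J. Stat.} 4, 1225--1257.

Li, D., Mukhopadhyay, M. and Dunson, D. B. (2022). Efficient manifold approximation with spherelets. \emph{J. R. Stat. Soc. B} 84. arXiv:1706.08263.

Mukhopadhyay, M., Li, D. and Dunson, D. B. (2020). Estimating densities with non-linear support by using Fisher-Gaussian kernels. \emph{J. R. Stat. Soc. B} 82, 1249--1271. arXiv:1907.05918.

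Nguyen, H. D. (2026). Characterisations of Kullback-Leibler approximation by finite Gaussian mixtures. arXiv:2604.10899.

Richter, H. (1957). Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten. \emph{Bl\"atter der DGVM} 3, 147--162.

Rousseau, J. (2010). Rates of convergence for the posterior distributions of mixtures of Betas and adaptive nonparametric estimation of the density. \emph{Ann. Statist.} 38, 146--180.

Shen, W., Tokdar, S. T. and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. \emph{Biometrika} 100, 623--640.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Wu, Y. and Ghosal, S. (2008). Kullback Leibler property of kernel mixture priors in Bayesian density estimation. \emph{Electron. J. Stat.} 2, 298--331.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 768--774.

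\end{document}
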